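# How Much Independence Does Learning from Multiple-Instance Examples Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai showed that every class learnable from statistical queries is learnable from multiple-instance examples, provided that the $r$ instances in an example are fully independent. We ask how much of this independence is needed, and find a sharp threshold. For constant error and dimension $d=r^{o(1)}$, it lies at $k$-wise independence with $k\sim\frac12\ln r/\ln\ln r$. Above the threshold, every such class, including axis-parallel rectangles, is learnable in polynomial time. Below it, a statistical-query algorithm with inverse-polynomial tolerance needs $2^{\Omega(d)}$ queries, even for monotone conjunctions of $d=\omega(\log r)$ variables under a known product distribution. We also determine how the threshold moves with the error parameter, and show that twice the threshold suffices for rectangles of any dimension.

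**Keywords:** Multiple-instance examples, limited independence, statistical queries, lower bounds

## 1. Introduction and Definitions

A multiple-instance example (Dietterich et al., 1997) consists of $r$ points of an instance space $X$ and one label. For a target concept $c:X\to\{0,1\}$, the label of the *$r$-example* $\vec x=(x_1,\dots,x_r)$ is
$$c_{multi}(\vec x)=c(x_1)\vee\dots\vee c(x_r).$$
The complexity of learning from such data depends heavily on how the $r$ points are related. Rectangles are easy to learn when the points are independent, and as hard as DNF formulas when they are arbitrarily dependent. The standard scale between these extremes is $k$-wise independence, and we ask where on this scale the problem becomes easy.

**Definition 1.** A distribution $B$ on $X^r$ is *$k$-wise independent with marginal $D$* if any $k$ or fewer positions hold independent draws from $D$. An algorithm *learns $C$ from $k$-wise independent $r$-examples* if, for every such $B$ and every $c\in C$, it uses labeled draws from $B$ to find, with probability $1-\delta$, a hypothesis that disagrees with $c_{multi}$ on a set of $B$-measure at most $\epsilon$. It is *efficient* if its time is polynomial in $r$, $1/\epsilon$, $\log(1/\delta)$ and the size parameter $n$ of the class.

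A statistical query (Kearns, 1993) specifies a $[0,1]$-valued function of a labeled example and receives its expectation to within a tolerance $\tau$. We use queries both on single instances $(x,c(x))$ with $x\sim D$, and on whole $r$-examples $(\vec x,c_{multi}(\vec x))$ with $\vec x\sim B$.

Earlier work concentrates on the two ends of the scale. For $B=D^r$, Long and Tan (1996) learned rectangles when $D$ is a product distribution, and Auer et al. (1997) learned them for every $D$. Blum and Kalai (1998) extended this to all classes learnable with one-sided classification noise, and gave a direct simulation of statistical queries. For unrestricted $B$, Auer et al. proved the DNF-hardness mentioned above. The difficulty is computational, since Sabato and Tishby (2012) showed that passing to $r$-examples multiplies the VC-dimension by only $O(\log r)$. Known efficient algorithms that allow dependence rely on other assumptions, such as an agnostic-type learner for single instances (Sabato and Tishby, 2012), or a kernel approximation of the concept together with a condition on the labels (Goel and Klivans, 2019). We know of no earlier result for $k$-wise independent examples, even with $k=2$.

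One might expect $k=O(\log(1/\epsilon))$ to be enough, because this much independence determines the probability of an OR to within $\epsilon$ (Even et al., 1992). We show that it is not. When $n$ and $1/\epsilon$ are $r^{o(1)}$, the right amount is
$$k^*=\frac{\ln r}{2\ln\big(\ln r/\ln(1/\epsilon)\big)}.$$
With slightly more than $k^*$, all statistical-query classes are efficiently learnable (Section 2). With slightly less, statistical-query algorithms for conjunctions need exponentially many queries, just as they do with no independence at all (Section 3). For rectangles, slightly more than $2k^*$ suffices whatever the dimension (Section 4). The lower bound needs no complexity assumption, but it applies only to statistical-query algorithms.

The threshold comes from comparing two quantities. One positive instance moves a sum over the example by $O(1)$, while the sum fluctuates by $\sqrt r$. The learner therefore relies on correlations of order $1/\sqrt r$. On the other hand, $k$-wise independence leaves room for distortions of order $\lambda^k/k!$, where $\lambda$ is the expected number of positive instances in an example. The threshold is where these are equal, for $\lambda\approx\ln(1/\epsilon)$.

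Throughout, $p=\Pr_D[c(x)=1]$ and $\lambda=rp$. We write $P$ and $Q$ for $D$ conditioned on $c=1$ and on $c=0$. The probability of a negative $r$-example is $q$ under $B$, and $q_0=(1-p)^r$ under $D^r$. For a measure $\mu$, possibly signed, $\mu[\phi]$ denotes $\int\phi\,d\mu$.

## 2. A reduction that needs little independence

For $k\ge3$, define
$$\lambda_\epsilon=1+\ln\frac8\epsilon,\qquad \xi=\frac{\lambda_\epsilon^{\,k-2}}{(k-2)!}.$$
Following Blum and Kalai, our algorithms first estimate $q$ to within $\epsilon/4$, and predict "positive" everywhere if the estimate is below $3\epsilon/4$. We may thus assume $q\ge\epsilon/2$. By the union bound, it then suffices to learn $c$ to error $\epsilon/r$ under $D$.

**THEOREM 1** *Let $B$ be $k$-wise independent with $q\ge\epsilon/2$, let $\tau\in(0,1)$, and suppose that*
$$k\xi\le\frac{\epsilon}{30}\min(1,\tau\sqrt r).$$
*Then a statistical query of tolerance $\tau$ on single instances can be answered using three queries of tolerance $\epsilon\tau/60$ on $r$-examples. In particular, it can be answered with probability $1-\delta$ from $O(\log(1/\delta)/(\epsilon\tau)^2)$ $r$-examples.*

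**COROLLARY 1** *(i) If $C$ is efficiently learnable from statistical queries, then it is efficiently learnable from $k$-wise independent $r$-examples whenever*
$$k\xi\le\frac{\epsilon^2}{\sqrt r\cdot\mathrm{poly}(n,\log(r/\epsilon))},$$
*for a polynomial depending on $C$. For conjunctions and rectangles in $d$ dimensions, the polynomial is $O(d)$.*

*(ii) If $C$ is efficiently learnable with one-sided classification noise, then some $k=O(\log(nr/\epsilon))$ suffices. For constant $\epsilon$, some $k=O(\log(nr)/\log\log(nr))$ suffices.*

Here one-sided noise means that negative labels are flipped at a rate $\eta<1$ and positive labels are never flipped. The learner may take time polynomial in $1/(1-\eta)$.

Both statements rest on the following lemma. Let $\tilde Q$ be the distribution of the instance at a uniformly random position of a negative $r$-example. Under full independence, $\tilde Q=Q$. Part (a) is the truncated inclusion-exclusion argument of Even et al. (1992). The main point is the additional factor $1/\sqrt r$ in part (b).

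**LEMMA 1** *Let $B$ be $k$-wise independent, with $q\ge\epsilon/2$ and $\xi\le\epsilon/8$. Then:*

*(a) $|q-q_0|\le\xi$.*

*(b) $q\,|\tilde Q[\phi]-Q[\phi]|\le 6k\xi/\sqrt r$ for every $\phi:X\to[-1,1]$.*

*(c) $|q\tilde Q(W)-(1-p)^{r-1}D(W)|\le\xi D(W)$ for every set $W$ of negative instances.*

**Proof:** Put $t=k-2$. Let $K$ be the number of positive instances in the example, and let $Y$ be the indicator of $K=0$. The Bonferroni inequalities give
$$Y=\sum_{i<t}(-1)^i\binom Ki+(-1)^tZ,\qquad 0\le Z\le\binom Kt. \tag{1}$$
The sum has the same expectation under $B$ and $D^r$. Under both, $\mathbf E\binom Kt=\binom rtp^t\le\lambda^t/t!$. So $t$-wise independence already gives
$$|q-(1-p)^r|\le\lambda^t/t!. \tag{2}$$

Suppose that $\lambda>\lambda_\epsilon$. Choose $r'\le r$ with $\lambda_\epsilon-1\le r'p\le\lambda_\epsilon$ and apply (2) to the first $r'$ positions. This yields $q\le e^{1-\lambda_\epsilon}+\xi\le\epsilon/4$, a contradiction. Hence $\lambda\le\lambda_\epsilon$, and (a) follows from (2). Also $\lambda_\epsilon\le t$, because $\xi<1$.

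For (c), condition on $x_j\in W$. The other $r-1$ positions remain $(k-1)$-wise independent with marginal $D$. Apply (2) to them and average over $j$.

For (b), let $\Phi=\sum_j(\phi(x_j)-D[\phi])$. Multiplying the sum in (1) by $\Phi$ produces terms that involve at most $t$ positions each, so this product has the same expectation under $B$ and $D^r$.

To bound the remainder, condition on all positions in a given $t$-set being positive. Those positions contribute at most $2t$ to $|\Phi|$. Since $k=t+2$, the others are still pairwise independent with marginal $D$, so their contribution has second moment at most $r$. Summing over $t$-sets, we obtain under either distribution
$$\mathbf E\big[Z|\Phi|\big]\le\binom rtp^t(2t+\sqrt r)\le\xi(2t+\sqrt r).$$
Now $\mathbf E_B[Y\Phi]=rq(\tilde Q[\phi]-D[\phi])$ and $\mathbf E_{D^r}[Y\Phi]=rq_0(Q[\phi]-D[\phi])$. Moreover $|Q[\phi]-D[\phi]|\le2p\le 2t/r$. Together with (a), this gives
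$$q\,|\tilde Q[\phi]-Q[\phi]|\le\frac{2\xi(2t+\sqrt r)}r+\frac{2t\xi}r\le\frac{6k\xi}{\sqrt r}.\qquad\blacksquare$$

**Proof (of Theorem 1 and Corollary 1):** Given a query $\chi$, write $\chi_y=\chi(\cdot,y)$ and $\phi=\chi_1-\chi_0$. We use the decomposition of Blum and Kalai,
$$\mathbf E_D\,\chi(x,c(x))=D[\chi_1]-q_0^{1/r}\,Q[\phi]. \tag{3}$$
The three numbers $D[\chi_1]$, $q$ and $q\tilde Q[\phi]$ are expectations of $[-1,1]$-valued functions of a labeled $r$-example. Three queries determine them to within $\kappa=\epsilon\tau/30$. Let $\hat q\le1$ be the estimate of $q$. In (3), replace $q_0$ by $\hat q$, and replace $Q[\phi]$ by the third estimate divided by $\hat q$.

Both $q_0$ and $\hat q$ are at least $\epsilon/4$. By Lemma 1(a), the error in $q_0^{1/r}$ is therefore at most $4(\xi+\kappa)/(\epsilon r)$. By Lemma 1(b), the error in $Q[\phi]$ is at most $8\kappa/\epsilon+12k\xi/(\epsilon\sqrt r)$. The total error is at most
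$$\frac{13\kappa}\epsilon+\frac{14k\xi}{\epsilon\sqrt r}<\tau,$$
which proves the theorem.

Aslam and Decatur (1998) proved that a class efficiently learnable from statistical queries is efficiently learnable to error $\alpha$ with tolerance $\alpha/\mathrm{poly}(n,\log(1/\alpha))$. For conjunctions and rectangles, tolerance $\Omega(\alpha/d)$ suffices (Kearns, 1993). Taking $\alpha=\epsilon/r$ gives (i). If the learner also wants unlabeled draws from $D$, any fixed position supplies them. The conjunction learner needs none.

For (ii), pair the instance at a random position with the label of its $r$-example. Compare this with an example from $D$ under one-sided noise of rate $\eta=1-q/(1-p)\le1-\epsilon/2$. In both cases the instance has distribution $D$, and the negatively labeled parts are $q\tilde Q$ and $qQ$. By Lemma 1(b), the variation distance is at most $6k\xi/\sqrt r$.

Suppose the noise-tolerant learner reaches error $\epsilon/(2r)$ with probability $3/4$ from $m=\mathrm{poly}(nr/\epsilon)$ examples. If $k\xi\le\epsilon/(24m)$, it still succeeds with probability $1/2$ on our examples. This inequality holds for values of $k$ of the stated order. Repetition and testing on fresh $r$-examples raise the confidence to $1-\delta$. ∎

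## 3. A matching lower bound

Monotone conjunctions on $\{0,1\}^d$ are a special case of rectangles. Under any $B$, they can be learned with $2^d$ queries of tolerance $\epsilon/3$, by testing each one. We now show that below the threshold, limited independence improves this by at most a constant factor in the exponent.

**THEOREM 2** *For all constants $\gamma\in(0,1/2)$ and $A\ge1$ there is $b>0$ such that the following holds for all large $r$. Let $r^{-A}\le\epsilon\le1/8$, let $d\ge(\ln r)/b$, and let $k\ge1$ satisfy*
$$\left(\frac{2(k+1)}{\ln(1/\epsilon)}\right)^{k+1}\le r^{1/2-\gamma}. \tag{4}$$
*Suppose an algorithm learns monotone conjunctions on $\{0,1\}^d$ from $k$-wise independent $r$-examples, to error $\epsilon$ with probability $1/2$, using statistical queries of tolerance $r^{-A}$ on $r$-examples. Then it makes at least $2^{bd}$ queries.*

*This holds even if $D$ is a known product distribution, and $B$ is exchangeable with density in $[1-r^{-\gamma/2},1+r^{-\gamma/2}]$ relative to $D^r$.*

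The algorithm may be adaptive and randomized, and its hypothesis may be any function of the $r$-example.

**COROLLARY 2** *Fix $\gamma\in(0,1)$. Let $r\to\infty$, with $8\le1/\epsilon\le r^{o(1)}$ and $\omega(\log r)\le d\le r^{o(1)}$.*

- *If $k\ge(1+\gamma)k^*$, every efficiently statistical-query learnable class with size parameter $r^{o(1)}$ is efficiently learnable from $k$-wise independent $r$-examples. For conjunctions on $d$ variables, $O(d)$ queries of tolerance $1/\mathrm{poly}(r)$ suffice.*
- *If $1\le k\le(1-\gamma)k^*$, conjunctions on $d$ variables require $2^{\Omega(d)}$ queries at every tolerance $1/\mathrm{poly}(r)$.*

**Proof:** Let $R=\ln r/\ln(1/\epsilon)$. Both $R$ and $k^*$ tend to infinity. If $t\sim\beta k^*$ for a constant $\beta>0$, and $y=\Theta(\ln(1/\epsilon))$, then
$$t\ln\frac ty\sim\frac{\beta\ln r}{2\ln R}\,\ln\frac R{\ln R}\sim\frac\beta2\ln r.$$
So $k\xi\le r^{-(1+\gamma)/2+o(1)}$ at $k=\lceil(1+\gamma)k^*\rceil$, and Corollary 1(i) applies. At $k=\lfloor(1-\gamma)k^*\rfloor$, the left side of (4) is $r^{(1-\gamma)/2+o(1)}$, and Theorem 2 applies. The other values of $k$ follow because $k$-wise independence implies $(k-1)$-wise independence. ∎

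When $\epsilon=r^{-\Theta(1)}$ and $\omega(\log r)\le d\le\mathrm{poly}(r)$, Corollary 1 and Theorem 2 likewise place the threshold at $k=\Theta(\log r)$.

The rest of this section proves Theorem 2. We hide the target by matching low-order marginals and then bound pairwise correlations. This strategy is standard (Blum et al., 1994; Feldman et al., 2017, 2018). The new task is to do the matching while keeping every label correct and the positions exactly $k$-wise independent.

We take $r$ large throughout. Define $p$ by $q_0=(1-p)^r=2\epsilon$. Then $\lambda\sim\ln(1/(2\epsilon))$, so
$$1\le\tfrac12\ln(1/\epsilon)\le\lambda\le A\ln r.$$
It follows from (4) that $k=O(\ln r)$ and that
$$\big((k+1)/\lambda\big)^i\le r^{1/2-\gamma}\qquad\text{for }0\le i\le k+1. \tag{5}$$

Put $\ell=\ln(1/p)\sim\ln r$ and $\Lambda=r^{\gamma/5}$. Let $s$ be an integer with $4\ell\le s\le d$, to be chosen later. Under $D$, each variable is $0$ independently with probability $\theta=1-p^{1/s}$. The targets are $c_S=\bigwedge_{i\in S}x(i)$ with $|S|=s$, each of which is positive with probability $p$. Let $z_S(x)$ count the zeros of $x$ in $S$.

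We first build a signed measure on the negative instances that imitates the positive ones.

**LEMMA 2** *There is a constant $a=a(\gamma)>0$ for which the following holds with $w=\lceil a\ell\rceil$. There is a function $g$ of $z_S(x)$, with $|g|\le\Lambda-1$, such that the signed measure $P'=gQ$ has the same marginal as $P$ on every set of at most $w$ variables. In particular, $P'$ has total mass $1$.*

**Proof:** Under $D$, the variable $z_S$ is binomial with mean $s\theta\in[7\ell/8,\ell]$. Let $\pi_j=\Pr[z_S=j]$ and let $m$ be a mode. For $a\le1/2$ we have $1\le m$ and $m+w\le2\ell$.

By Markov's inequality, at least half of the mass lies below $2\ell$, so $\pi_m\ge1/(5\ell)$. For $j+1\le2\ell$,
$$\frac{\pi_{j+1}}{\pi_j}\ge\frac{(s-j)\theta}{j+1}\ge\frac15.$$
Thus $\pi_{m+i}\ge5^{-w}/(5\ell)$ for $0\le i\le w$.

Lagrange interpolation gives weights $\omega_i$ such that $H(0)=\sum_{i=0}^w\omega_iH(m+i)$ for every polynomial $H$ of degree at most $w$. They satisfy
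$$|\omega_i|\le\frac{(2\ell)^w}{i!\,(w-i)!}\le\frac{(4\ell)^w}{w!}\le\left(\frac{4e}a\right)^w.$$
Let $P'=\sum_i\omega_i\,D(\,\cdot\mid z_S=m+i)$. Its density with respect to $Q$ is at most $5\ell(20e/a)^w=r^{a\ln(20e/a)+o(1)}$ in absolute value. This is below $\Lambda-1$ if $a$ is small enough.

Given $z_S=j$, any $i$ specified variables in $S$ are all zero with probability $\binom ji/\binom si$, and the variables outside $S$ are independent of those inside. So if $\phi$ depends on at most $w$ variables, then $\mathbf E_D[\phi\mid z_S=j]$ is a polynomial in $j$ of degree at most $w$. Its value at $0$ is $P[\phi]$, and hence $P'[\phi]=P[\phi]$. ∎

Set $D'=(1-p)Q+pP'$. Since $p\Lambda=o(1)$, this is a probability distribution. It produces only negative instances, yet it agrees with $D$ on any $w$ variables. We next arrange for the negative $r$-examples to look like draws from $(D')^r$. View an $r$-example as a matrix with $r$ rows and $d$ columns, and let $L=\lceil\ln^2r\rceil$.

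**LEMMA 3** *There is an exchangeable, $k$-wise independent distribution $B_S$ with marginal $D$ such that:*

*(a) Its density with respect to $D^r$ is within $r^{-\gamma/2}$ of $1$, and is a function of $(z_S(x_1),\dots,z_S(x_r))$ that is the same for every $S$.*

*(b) Any $w$ columns have the same joint distribution under $B_S$ as under $D^r$.*

*(c) Its restriction $B_S^-$ to the negative $r$-examples satisfies $\|B_S^--q_0(D')^r\|_1\le2e^{-L/4}$.*

**Proof:** Let $N=r-k-1\ge r/2$, and let $\mathrm{Sym}$ denote averaging over all permutations of the rows. We take
$$B_S=D^r+\mathrm{Sym}\Big((Q-P)^{\otimes k}\otimes(P'-P)\otimes fQ^N\Big) \tag{6}$$
for a function $f$ of $N$ rows, chosen below.

Two properties hold whatever $f$ is. First, each of the first $k+1$ factors has total mass zero, and any $k$ rows omit one of them. So $B_S$ has mass $1$ and has the same $k$-row marginals as $D^r$. Second, $P'-P$ vanishes when projected onto $w$ columns, which gives (b). We must choose $f$ so that (c) holds and $B_S$ is nonnegative. Restricting (6) to negative examples deletes every occurrence of $P$, so
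$$B_S^-=q_0Q^r+\mathrm{Sym}\big(Q^k\otimes P'\otimes fQ^N\big). \tag{7}$$

*Choosing $f$.* Write $P'-Q=\psi Q$, where $\psi=g-1$. Then $|\psi|\le\Lambda$ and $Q[\psi]=0$. For a formal variable $y$ and $j\le M$, define
$$[y^j]_M=\mathrm{Sym}\big((\psi Q)^{\otimes j}\otimes Q^{M-j}\big),$$
and extend linearly to polynomials. Appending a factor $Q$ and symmetrizing turns $[G]_M$ into $[G]_{M+1}$. Appending $P'$ turns it into $[(1+y)G]_{M+1}$. Also, $(D')^r=[(1+py)^r]_r$. In view of (7), we would like a polynomial $G$ with $q_0+(1+y)G(y)\approx q_0(1+py)^r$.

Let $\alpha_j=\binom rjp^j\le\lambda^j/j!$ and $\beta_j=\sum_{i=1}^j(-1)^{j-i}\alpha_i$, so that $|\beta_j|\le2\lambda^j$. With $G(y)=q_0\sum_{j=1}^L\beta_jy^j$, we have
$$q_0(1+py)^r-q_0-(1+y)G(y)=q_0\Big(\sum_{j>L}\alpha_jy^j-\beta_Ly^{L+1}\Big). \tag{8}$$

The density of $[y^j]_M$ with respect to $Q^M$ is $\sigma_j/\binom Mj$, where $\sigma_j$ is the $j$th elementary symmetric polynomial in $\psi(x_1),\dots,\psi(x_M)$. The monomials of $\sigma_j$ are orthogonal under $Q^M$, so
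$$\big\|[y^j]_M\big\|_1\le\Big\|\sigma_j\big/\tbinom Mj\Big\|_{L^2(Q^M)}\le\Lambda^j\tbinom Mj^{-1/2}\le\big(\Lambda\sqrt{j/M}\big)^j. \tag{9}$$
Put $\zeta=\lambda\Lambda L^{3/2}/\sqrt N$, which is at most $1/10$ for large $r$. By (9) and $j^{j/2}\le j!$, the signed measure on $r$ rows corresponding to (8) has norm at most
$$\sum_{j>L}\zeta^j+2\zeta^{L+1}\le e^{-L}.$$

Let $f^*$ be the density of $[G]_N$ with respect to $Q^N$. Define $f=f^*$ where $|\sum_i\psi(x_i)|\le\Lambda\sqrt{NL}$, and $f=0$ elsewhere. By Hoeffding's inequality, the discarded event has probability at most $2e^{-L/2}$. By (9), $\|f^*\|_2\le\sum_{j\ge1}2\zeta^j\le3\zeta$. Cauchy–Schwarz then gives $\|f^*-f\|_1\le5\zeta e^{-L/4}$.

Since $\|P'\|_1\le\Lambda$ and $\Lambda\zeta=o(1)$, using $f$ in place of $f^*$ changes (7) by at most $e^{-L/4}$ in norm. This proves (c).

*Bounding $f$.* Every complex $u$ satisfies $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$. So on the retained event, for complex $y$ with $|y|=1/(\Lambda\sqrt{NL})$,
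$$\Big|\prod_{i=1}^N(1+y\psi(x_i))\Big|\le e^{1+1/(2L)}\le3.$$
The coefficient of $y^j$ in this product is $\sigma_j$, so Cauchy's estimate gives $|\sigma_j|\le3(\Lambda\sqrt{NL})^j$. Since $\binom Nj\ge(N/L)^j$ for $j\le L$,
$$|f|\le q_0\sum_{j\ge1}6\zeta^j\le7q_0\zeta.$$

*Nonnegativity.* Consider an $r$-example whose positive rows form a set $J$ of size $i$. Compute densities relative to the product measure that has $P$ on the rows in $J$ and $Q$ on the others. The density of $D^r$ is $p^i(1-p)^{r-i}\ge q_0(\lambda/r)^i$.

A permutation in (6) contributes only if its $k+1$ distinguished rows cover $J$. This is impossible for $i>k+1$, and otherwise has probability at most $((k+1)/r)^i$. Each contribution has absolute value at most $\Lambda\|f\|_\infty$. By (5),
$$\left|\frac{dB_S}{dD^r}-1\right|\le7\Lambda\zeta\,r^{1/2-\gamma}=r^{-3\gamma/5+o(1)}\le r^{-\gamma/2}.$$
So $B_S$ is a probability distribution. Every density in the construction depends on a row only through $z_S$, which completes (a). ∎

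**Proof (of Theorem 2):** Let $\tau=r^{-A}/2$ and $\rho=e^{-6A/a}$. Since $w\ge(a/2)\ln r$, we have $\rho^w\le r^{-3A}\le\tau^2/18$.

Put $u=\lceil4^{1/\rho}\rceil$ and $s=\lfloor d/u\rfloor$. If $b$ is small enough, then $s\ge4\ell$. Form $s$ disjoint groups of $u$ variables, and consider the $u^s$ sets that take one variable from each group. Each such set shares more than $\rho s$ elements with at most $2^su^{s-\rho s}\le u^s2^{-s}$ of them. A greedy choice therefore gives a family $\mathcal S$ of at least $2^s$ sets with pairwise intersections at most $\rho s$.

Work in $L^2(D^r)$, and define
$$F_S=\frac{dB_S}{dD^r}-1,\qquad F'_S=q_0\left(\frac{d(D')^r}{dD^r}-1\right).$$
Lemma 3(a) gives $\|F_S\|_2\le1$. Also,
$$\mathbf E_D\big[(dD'/dD-1)^2\big]\le p+\frac{p^2\Lambda^2}{1-p}\le2p,$$
so $\|F'_S\|_2^2\le(1-p)^{2r}(1+2p)^r\le1$.

The columns are i.i.d. under $D^r$. We may therefore use the orthogonal decomposition of Efron and Stein (1981):
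$$F_S=\sum_{U\subseteq S}F_S^U,\qquad F_S^U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathbf E[F_S\mid\text{columns in }V].$$
By Lemma 3(b), $F_S^U=0$ for $|U|\le w$. By Lemma 3(a), each $F_S$ is the same symmetric function applied to the columns in $S$. Hence $F_S^U=F_T^U$ for $U\subseteq S\cap T$, and $\|F_S^U\|_2$ depends only on $|U|$. For distinct $S,T\in\mathcal S$, at most a $\rho^j$ fraction of the $j$-subsets of $S$ lie in $T$. Thus
$$\langle F_S,F_T\rangle=\sum_{U\subseteq S\cap T}\|F_S^U\|_2^2\le\rho^w.$$
The same argument applies to $F'_S$, because $D'$ and $D$ agree on any $w$ variables.

Let $\|\phi\|_2\le1$, and suppose that $\langle\phi,F_S\rangle>\tau/3$ for $m$ sets $S\in\mathcal S$. Summing over these sets and applying Cauchy–Schwarz gives $m^2\tau^2/9\le m+m^2\rho^w$. Hence $m\le18/\tau^2$. The same bound holds with $-\phi$ in place of $\phi$, and with $F'$ in place of $F$.

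Now take a query $\chi$ on $r$-examples, and write $\chi_y=\chi(\cdot,y)$. Let $V_S$ be its true value for the pair $(B_S,c_S)$. Let
$$V=D^r[(1-q_0)\chi_1+q_0\chi_0],$$
which is the value it would have if the label were independent of the example. Since $V_S=B_S[\chi_1]+B_S^-[\chi_0-\chi_1]$, Lemma 3(c) gives
$$|V_S-V|\le|\langle\chi_1,F_S\rangle|+|\langle\chi_0-\chi_1,F'_S\rangle|+2e^{-L/4}.$$
The last term is below $\tau/3$. So $|V_S-V|\le\tau$ for all but at most $72/\tau^2$ sets $S$, which we call exceptional for $\chi$.

Let the oracle answer $V$ whenever this is legal. Fix the coins of an algorithm that makes at most $m_0$ queries, and consider the run in which every answer is $V$. Count the error indicator of its final hypothesis as one more query. For this last query, $V\ge\min(q_0,1-q_0)=2\epsilon$.

If $S$ is exceptional for none of these queries, the algorithm follows this run on $(B_S,c_S)$ and has error at least $2\epsilon-\tau>\epsilon$. Its success probability for a uniformly random $S\in\mathcal S$ is therefore at most $72(m_0+1)/(\tau^22^s)$. For this to reach $1/2$, we need
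$$m_0+1\ge 2^{\lfloor d/u\rfloor}r^{-2A}/576.$$
Since $u$ is a constant and $\ln r\le bd$, this implies $m_0\ge2^{bd}$ when $b$ is small enough. ∎

## 4. Axis-Parallel Rectangles

In Corollary 1, the independence required grows with the dimension. For rectangles this growth can be avoided. Lemma 1(c) bounds the distortion of a region in proportion to its mass. If we cut away disjoint regions, the total distortion therefore does not depend on the number of cuts.

**THEOREM 3** *If $\xi\le\epsilon^2/(32r)$, then axis-parallel rectangles in $\mathbb R^d$ are efficiently learnable from $k$-wise independent $r$-examples, for every $d$. In particular, for $8\le1/\epsilon\le r^{o(1)}$, fixed $\gamma>0$ and large $r$, it suffices that $k\ge(2+\gamma)k^*$.*

**Proof:** Let $\sigma=\epsilon^2/(32r)$ and $v=(1-p)^{r-1}$, and identify $c$ with the target rectangle. As before we assume $q\ge\epsilon/2$. Then $v-\sigma\ge q-2\sigma\ge\epsilon/4$ by Lemma 1(a).

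From each $r$-example, keep the label and the instance at one random position. Let $M(W)=q\tilde Q(W)$ be the probability that this instance lies in $W$ and carries a negative label. Lemma 1(c) gives
$$(v-\sigma)D(W\setminus c)\le M(W)\le(v+\sigma)D(W\setminus c). \tag{10}$$
Boxes, with open, closed or infinite sides, have VC-dimension $2d$. So with probability $1-\delta$, a sample of polynomial size gives empirical measures $\hat M$ and $\hat D$ that are within $\sigma^2/(4d)$ of $M$ and $D$ on all boxes.

The algorithm peels a box in the manner of Friedman and Fisher (1999). Start with $H=\mathbb R^d$. A *slab* is the intersection of $H$ with an axis-parallel halfspace. It is *eligible* if its $\hat M$-mass is at least $\sigma/(2d)$. While $\hat M(H)>\sigma$, remove from $H$ an eligible slab $W$ that maximizes $\hat M(W)/\hat D(W)$. At the end, output $H_{multi}$. Only thresholds at sample coordinates need to be tried, and there are at most $2d/\sigma$ rounds, so the time is polynomial.

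An eligible slab has $\hat D(W)\ge\sigma/(2d)$, so its empirical ratio is within $\sigma$ of $M(W)/D(W)$. The set $H\setminus c$ carries all the $\hat M$-mass of $H$, and it is covered by $2d$ slabs disjoint from $c$. In each round, one of these slabs is therefore eligible, and by (10) its true ratio is at least $v-\sigma$. The slab $W$ that we remove thus has true ratio at least $v-3\sigma$. By (10) again,
$$\frac{D(W\cap c)}{D(W)}\le1-\frac{v-3\sigma}{v+\sigma}\le\frac{16\sigma}\epsilon=\frac\epsilon{2r}.$$
The removed slabs are disjoint, so the final box has $D(c\setminus H)\le\epsilon/(2r)$. It also has $M(H)\le2\sigma$, which by (10) gives $D(H\setminus c)\le8\sigma/\epsilon=\epsilon/(4r)$. Its error on single instances is below $\epsilon/r$, as required.

The last claim of the theorem follows from the calculation in Corollary 2. ∎

For rectangles of dimension $d=r^{\Theta(1)}$, Theorems 2 and 3 locate the threshold only between $k^*$ and $2k^*$. We do not know the exact constant in that range.
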